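# A sharp dimension threshold for cost recovery in indefinite mean-field social optimization with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse reinforcement learning (RL) method of Cao, Li and Wang (2026) for indefinite linear-quadratic mean-field (MF) social optimization returns two symmetric weights $Q$ and $Q_\Gamma$. The agents' costs, however, are specified by $Q$ and a coupling matrix $\Gamma$, and a returned pair need not come from any $\Gamma$. This paper studies how far the method can be upgraded to recover $(Q,\Gamma)$ for agents with $n$ states and $m$ inputs. The learner is given the dynamics, the expert's gains, a control weight $R$, and one pair $(Q,Q_\Gamma)$ that reproduces the gains. If $n\ge 3m$, a cost with gain error $\epsilon$ exists for every $\epsilon>0$, and we compute one in time polynomial in the input size and $\log(1/\epsilon)$. The threshold is exact: whenever $2m\le n<3m$, we construct an expert for which every $R\le0$ leaves a positive error floor. Just below the threshold, for $3m-m^\delta\le n<3m$ and any fixed $\delta\in(0,1)$, recovery to inverse-polynomial accuracy is NP-hard, even when $R$ is the expert's own positive definite weight. Finally, deciding exact recoverability is complete for the existential theory of the reals, whether $R$ is prescribed or free.

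## 1 Introduction

In mean-field (MF) social control, many agents cooperate to minimize the sum of their costs. In the linear-quadratic (LQ) model of Huang et al. (2012), each agent pays for its deviation from a linear image $\Gamma x^{(N)}$ of the population average. The deviation is measured by a weight $Q$, and the control effort by a weight $R$. Wang and Zhang (2021) treated indefinite weights and multiplicative noise. The matrix $\Gamma$ describes what each agent tries to track, so it is a natural object to infer from demonstrations.

Inverse reinforcement learning (RL) infers costs from observed optimal behavior. Xue et al. (2022) gave an iterative method for deterministic LQ systems, and Sun and Jia (2024) considered multiplicative noise. Cao et al. (2026) extended this approach to indefinite MF social optimization. Their algorithms are initialized with a coupling matrix, but then update
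$$Q_\Gamma=\Gamma^\top Q+Q\Gamma-\Gamma^\top Q\Gamma$$
as a free symmetric matrix. A pair $(Q,Q_\Gamma)$ found in this way defines a social objective, but it need not correspond to any individual costs in the model. One of the outputs reported by Cao et al. (2026) already admits no $\Gamma$ (see Section 5).

Earlier work suggests that this gap should be easy to close, because inverse LQ problems with known gains are usually convex. The problem of Kalman (1964) is a linear matrix inequality (LMI) problem (Boyd et al., 1994). Convex formulations are also available for data-driven inverse RL (Nguyen and Dao, 2026), for indefinite finite-horizon problems (Zhang and Ringh, 2022), and for LQ MF games with semidefinite weights (Lambrecht and Laurière, 2026). Hardness is known for constrained controller design (Blondel and Tsitsiklis, 1997) and for robust inverse optimization with imperfect data (Mohajerin Esfahani et al., 2018). These results do not cover the joint recovery of an indefinite $Q$ and $\Gamma$.

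In this paper, we show that the worst-case behavior of this problem changes at $n=3m$, where $n$ and $m$ are the state and input dimensions. We grant the learner the model, the expert's gains, and a pair $(Q,Q_\Gamma)$ that reproduces the gains exactly, called a *relaxed solution*. This is the best outcome that the algorithms of Cao et al. (2026) aim for, so our theorems do not depend on their convergence.

The difficulty is that the existence of $\Gamma$ is a nonconvex condition on the inertias of two weights. For large $n$, the non-uniqueness of the weights leaves enough freedom to match these inertias. For smaller $n$, control-dependent noise can tie this freedom to a combinatorial problem. The lower bounds must also exclude approximate solutions with very large or ill-conditioned weights.

Our contributions are the following.

**(1).** For $n\ge 3m$, any relaxed solution can be converted into a cost $(Q,\Gamma)$ with arbitrarily small gain error, in polynomial time for rational data (Theorem 1). For every $2m\le n<3m$, there is an expert for which this is impossible with any $R\le0$ (Theorem 2).

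**(2).** For fixed $\delta\in(0,1)$ and $3m-m^\delta\le n<3m$, the conversion is NP-hard at inverse-polynomial accuracy. This holds even when the learner uses the expert's true $R>0$, so that an exact answer exists (Theorem 3).

**(3).** Deciding whether an exact cost exists is complete for the existential theory of the reals, $\exists\mathbb R$. If $R$ is also unknown, this holds even without noise (Theorem 4).

The separation resembles that between improper and proper learning (Pitt and Valiant, 1988). The closest matrix results we know concern inertia under sign constraints (Kakimura and Iwata, 2007) and low-rank-plus-diagonal decompositions (Tunçel et al., 2022). Like the latter, we use Schur complements to move diagonal unknowns into off-diagonal positions.

Section 2 states the problem. Section 3 gives the recovery algorithm and proves that its threshold is exact. Section 4 contains the hardness results, Section 5 gives two examples, and Section 6 concludes.

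**Notation:** $\mathbb S^n$ denotes the real symmetric matrices of order $n$. We use the Euclidean norm for vectors and the spectral norm for matrices. The norm of a pair of matrices is the larger of their norms. The numbers of positive and negative eigenvalues of $X\in\mathbb S^n$ are $\nu_+(X)$ and $\nu_-(X)$. The all-ones vector is $\mathbf 1$. Complexity statements refer to rational inputs in the Turing model.

## 2 Problem Formulation

### 2.1 Mean-Field Social Control

Each agent $i=1,\dots,N$ has dynamics and cost
$$dx_i=(Ax_i+Bu_i)dt+(Cx_i+Du_i)dw_i,$$
$$J_i=\mathbb E\int_0^\infty\Big[(x_i-\Gamma x^{(N)})^\top Q(x_i-\Gamma x^{(N)})+u_i^\top Ru_i\Big]dt. \tag{1}$$
Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $x^{(N)}$ is the average state, and the $w_i$ are independent scalar Brownian motions. The weights $Q\in\mathbb S^n$ and $R\in\mathbb S^m$ may be indefinite. Put
$$\bar Q\triangleq Q-Q_\Gamma=(I-\Gamma)^\top Q(I-\Gamma). \tag{2}$$

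The asymptotically socially optimal policy is $u_i=-Kx_i-\bar K\bar x$, where $\bar x=\mathbb Ex_i$ (Wang and Zhang, 2021). With $L\triangleq K+\bar K$, the Riccati equations of Cao et al. (2026) state that, for some $P,\Pi\in\mathbb S^n$,
$$\Lambda\triangleq R+D^\top PD>0, \tag{3}$$
$$B^\top P+D^\top PC=\Lambda K,\qquad B^\top\Pi+D^\top PC=\Lambda L, \tag{4}$$
$$\begin{aligned}Q&=K^\top\Lambda K-A^\top P-PA-C^\top PC,\\ \bar Q&=L^\top\Lambda L-A^\top\Pi-\Pi A-C^\top PC.\end{aligned} \tag{5}$$

A pair $(A_0,C_0)$ is *stable* if $dx=A_0x\,dt+C_0x\,dw$ is asymptotically mean-square stable. The gains $(K,L)$ are *stabilizing* if $(A-BK,C-DK)$ is stable and $A-BL$ is Hurwitz.

**Lemma 1** (see Ait Rami and Zhou, 2000). *Let $\mathcal L(X)=A_0^\top X+XA_0+C_0^\top XC_0$, and let $\mathcal L^*$ be its adjoint. Stability of $(A_0,C_0)$ is equivalent to $\mathcal L(X)<0$ for some $X>0$, and also to $\mathcal L^*(\Sigma)<0$ for some $\Sigma>0$. In that case $\mathcal L$ is invertible, and the solutions of $\mathcal L(X)=-I$ and $\mathcal L^*(\Sigma)=-I$ are positive definite.*

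**Definition 1.** For a given $R$, a pair $(Q,\bar Q)\in\mathbb S^n\times\mathbb S^n$ *generates* $(K,L)$ if these gains are stabilizing and (3)–(5) hold for some $P,\Pi\in\mathbb S^n$.

### 2.2 The Inverse Problem and Its Relaxation

An *instance* consists of $A,B,C,D,R$ and stabilizing expert gains $(K_e,L_e)$.

**Definition 2.** A *relaxed solution* is a pair $(Q,\bar Q)$ that generates $(K_e,L_e)$, supplied with its matrices $P,\Pi$. An *$\epsilon$-solution* is a cost $(Q,\Gamma)$ such that $(Q,\bar Q)$, with $\bar Q$ given by (2), generates gains within $\epsilon$ of $(K_e,L_e)$. A $0$-solution is called *exact*.

**Problem 1.** Given an instance, a relaxed solution and $\epsilon$, find an $\epsilon$-solution.

The two notions are linked by a classical form of Sylvester's law of inertia.

**Lemma 2.** *Equation (2) has a real solution $\Gamma$ if and only if*
$$\nu_+(\bar Q)\le\nu_+(Q)\quad\text{and}\quad\nu_-(\bar Q)\le\nu_-(Q). \tag{6}$$
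*If (6) holds and $Q$ is nonsingular, one can take $\|I-\Gamma\|^2\le\|\bar Q\|\|Q^{-1}\|$.*

**Proof.** Suppose (2) holds and $\bar Q$ is definite on a subspace. Then $I-\Gamma$ is injective there, and $Q$ is definite with the same sign on the image. This gives (6).

Conversely, fix orthonormal eigenbases. By (6), the eigenvectors of $\bar Q$ with eigenvalues $\bar\lambda\ne0$ can be matched with distinct eigenvectors of $Q$ whose eigenvalues $\lambda$ have the same signs. Let $I-\Gamma$ send each of the former to $\sqrt{\bar\lambda/\lambda}$ times its match, and let it vanish on $\ker\bar Q$. □

**Remark 1.** For fixed gains, (3)–(5) are linear equations and an LMI. Cost recovery therefore remains convex if $\Gamma$ is known. It also remains convex if $Q>0$ is required, since (6) then reduces to $\bar Q\ge0$. The hardness below comes from combining an unknown coupling with an indefinite weight.

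## 3 Model-Based Cost Recovery for $n\ge3m$

### 3.1 Recovery by Inertia Balancing

We first show that a Lyapunov operator can be prescribed on a subspace. The proof uses the Gramian-based projection familiar from stability-preserving model reduction.

**Lemma 3.** *Let $(A_0,C_0)$ be stable, and let $E\in\mathbb R^{r\times n}$ have full row rank. Define $\Sigma$ by $\mathcal L^*(\Sigma)=-I$, and put $J=\Sigma E^\top(E\Sigma E^\top)^{-1}$. Then $Y\mapsto J^\top\mathcal L(E^\top YE)J$ is a bijection of $\mathbb S^r$.*

**Proof.** Put $\Sigma'=E\Sigma E^\top$, $A'=EA_0J$ and $C'=EC_0J$. Since $EJ=I$, the map is the Lyapunov operator of $(A',C')$. The matrix $\Sigma^{-1/2}J\Sigma'J^\top\Sigma^{-1/2}$ is an orthogonal projection, so $J\Sigma'J^\top\le\Sigma$. Hence
$$A'\Sigma'+\Sigma'A'^\top+C'\Sigma'C'^\top\le E\mathcal L^*(\Sigma)E^\top<0,$$
and Lemma 1 applies. □

Let $r_1=\operatorname{rank}B$ and $r_2=\operatorname{rank}[B\ D]$. Let the rows of $E_1$ and $E_2$ be bases of the left kernels of $B$ and $[B\ D]$. Starting from a relaxed solution $(Q^*,\bar Q^*)$, set
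$$P=P^*+E_2^\top Y_2E_2,\qquad \Pi=\Pi^*+E_1^\top Y_1E_1,$$
where $Y_1,Y_2$ are symmetric. This preserves $\Lambda$ and (4). By (5), it gives the relaxed solutions
$$\begin{aligned}Q&=Q^*-\mathcal L_2(E_2^\top Y_2E_2),\\ \bar Q&=\bar Q^*-C^\top E_2^\top Y_2E_2C-\mathcal L_1(E_1^\top Y_1E_1).\end{aligned} \tag{7}$$
Here $\mathcal L_1$ and $\mathcal L_2$ are the Lyapunov operators of the stable pairs $(A-BL_e,0)$ and $(A-BK_e,C-DK_e)$. The feedback terms have no effect in (7), because $E_1B=0$ and $E_2[B\ D]=0$.

Let $J_1,J_2$ be given by Lemma 3. Choosing first $Y_2$ and then $Y_1$, we obtain two members $Z^\pm=(Q^\pm,\bar Q^\pm)$ of the family (7) with
$$J_2^\top Q^\pm J_2=\pm I_{n-r_2},\qquad J_1^\top\bar Q^\pm J_1=\mp I_{n-r_1}. \tag{8}$$
Algorithm 1 searches near the segment between them for a zero of
$$f(Q,\bar Q)\triangleq\nu_+(Q)-\nu_+(\bar Q).$$

**Algorithm 1** (Cost recovery by inertia balancing).

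1. **Initialization:** Set $\eta=\epsilon/((n^2+2)\kappa)$, with $\kappa$ from Lemma 4 below. Set $Z'=Z^+$ and $Z''=Z^-$.
2. **Bisection:** While $\|Z'-Z''\|>\eta$, evaluate $f$ at the midpoint. The midpoint replaces $Z'$ if $f\ge0$, and replaces $Z''$ otherwise.
3. **Rank-one walk:** Write each component $\Delta$ of $Z''-Z'$ as the sum of the $n^2$ matrices $\Delta_{ii}e_ie_i^\top$ and $\pm\frac12\Delta_{ij}(e_i\pm e_j)(e_i\pm e_j)^\top$, $i<j$. Add these to the corresponding components of $Z'$, one at a time, until $f=0$.
4. **Regularization:** Subtract $\eta'I$ from both components, where $0<\eta'\le\eta$ is smaller than all their positive eigenvalues. Call the result $(Q,\bar Q)$.
5. **Factorization:** Write $Q=V^\top SV$ and $\bar Q=\bar V^\top\bar S\bar V$, with $S,\bar S$ diagonal and of equal sign pattern. Return $Q$ and $\Gamma=I-V^{-1}(S^{-1}\bar S)^{1/2}\bar V$. Round the square roots so that (2) holds within $\eta$.

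### 3.2 Analysis of Algorithm 1

**Lemma 4.** *There is a constant $\kappa$, depending only on the instance and $\Lambda$, with the following property. For $0<\epsilon\le1$, every symmetric pair within $\epsilon/\kappa$ of a relaxed solution with this $\Lambda$ generates gains within $\epsilon$ of $(K_e,L_e)$. For rational data, such a $\kappa$ is computable in polynomial time.*

**Proof.** Mark the relaxed solution by a star. Write $P=P^*+X$, $\Pi=\Pi^*+\bar X$ and $\Lambda_X=\Lambda+D^\top XD$. Put $A_e=A-BK_e$ and $C_e=C-DK_e$, and define $\bar A_e,\bar C_e$ in the same way from $L_e$. Equations (4) become
$$K-K_e=\Lambda_X^{-1}(B^\top X+D^\top XC_e),\qquad L-L_e=\Lambda_X^{-1}(B^\top\bar X+D^\top X\bar C_e).$$
Completing squares turns (5) into
$$\begin{aligned}A_e^\top X+XA_e+C_e^\top XC_e&=Q^*-Q+(K-K_e)^\top\Lambda_X(K-K_e),\\ \bar A_e^\top\bar X+\bar X\bar A_e+\bar C_e^\top X\bar C_e&=\bar Q^*-\bar Q+(L-L_e)^\top\Lambda_X(L-L_e).\end{aligned}$$
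Write this system as $\mathcal A\chi=\Delta+\mathcal N(\chi)$, where $\chi=(X,\bar X)$ and $\Delta=(Q^*-Q,\bar Q^*-\bar Q)$. The linear map $\mathcal A$ is block triangular, and it is invertible by Lemma 1. The map $\mathcal N$ and its derivative vanish at zero.

Choose $\kappa_0\ge\max\{1,\|\mathcal A^{-1}\|\}$ so that, on every ball $\|\chi\|\le\rho$ with $\rho\le1/\kappa_0$:

- $\Lambda_X\ge\Lambda/2$;
- the gains are stabilizing and lie within $\kappa_0\rho$ of $(K_e,L_e)$;
- $\mathcal N$ has Lipschitz constant at most $\kappa_0\rho$.

Stability is certified by the Lyapunov matrices of the unperturbed closed loops. Thus $\kappa_0$ can be taken to be a fixed polynomial in the norms of these matrices, the data, $\Lambda^{\pm1}$ and $\mathcal A^{-1}$. For rational data, all of these matrices are obtained by solving rational linear systems.

Let $\rho=\epsilon/(2\kappa_0^2)$ and $\kappa=4\kappa_0^3$. If $\|\Delta\|\le\epsilon/\kappa$, then $\chi\mapsto\mathcal A^{-1}(\Delta+\mathcal N(\chi))$ maps the ball of radius $\rho$ into itself and has Lipschitz constant at most $1/2$. Its fixed point proves the claim. □

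**Remark 2.** Weights that generate stabilizing gains also satisfy the strict LMI feasibility assumption of Cao et al. (2026). To see this, perturb $(P,\Pi)$ by $t\mathcal A^{-1}(I,I)$. Each of their two LMI matrices is then congruent to
$$\begin{pmatrix}tI&O(t)\\O(t)&\Lambda+O(t)\end{pmatrix},$$
which is positive definite for small $t>0$. The experts constructed below therefore lie within their model.

**Theorem 1.** *Suppose that $n\ge\operatorname{rank}B+\operatorname{rank}[B\ D]$, which holds in particular if $n\ge3m$. If a relaxed solution exists, then an $\epsilon$-solution exists for every $\epsilon\in(0,1]$. Given a rational instance and a rational relaxed solution, Algorithm 1 computes one in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof.** By (8),
$$f(Z^+)\ge(n-r_2)-r_1\ge0,\qquad f(Z^-)\le r_2-(n-r_1)\le0.$$
Bisection maintains $f(Z')\ge0\ge f(Z'')$. Both endpoints stay in the affine family (7), so they remain relaxed solutions with the same $\Lambda$.

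A rank-one change in one component changes $f$ by at most one. Step 3 therefore reaches $f=0$, at distance at most $n^2\eta$ from $Z'$. Step 4 preserves the positive indices and removes the zero eigenvalues. The two matrices then have equal inertia, so Step 5 is possible. The pair $(Q,(I-\Gamma)^\top Q(I-\Gamma))$ lies within $(n^2+2)\eta=\epsilon/\kappa$ of $Z'$, and Lemma 4 applies.

For the running time, $Z^\pm$ are found by rational linear algebra, and the number of bisections is logarithmic in $\|Z^+-Z^-\|/\eta$. Symmetric Gaussian elimination computes the inertias and the factorizations. The nonzero eigenvalues of a rational matrix of bit size $b$ have modulus at least $2^{-b^{O(1)}}$. Hence $\eta'$ and the rounded square roots need only polynomially many bits. □

We next show that the number $3m$ cannot be lowered. For $s\ge1$, define
$$G_s=\operatorname{diag}(1,\dots,s),\qquad H_s=-\tfrac14\big(I+\tfrac1s\mathbf 1\mathbf 1^\top\big).$$
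Only scalar matrices commute with both. The eigenvalues of $H_s$ lie in $\{-\frac14,-\frac12\}$, so $-I-H_s$ is Hurwitz and
$$2H_s+H_s^2\le-\tfrac7{16}I. \tag{9}$$

**Theorem 2.** *Let $m\ge1$ and $2m\le n<3m$. There are a system, an expert with a cost of the form (1), and $\epsilon_0>0$ such that, for every $R\le0$, a relaxed solution exists but no $\epsilon_0$-solution exists.*

**Proof.** Split the state as $(y,z,\xi)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-2m}$, and take
$$dy=(-y+u)dt,\qquad dz=-z\,dt+u\,dw,\qquad d\xi=-\xi\,dt. \tag{10}$$
Write $G=G_m$ and $H=H_m$. The gains $K_e=[G\ 0\ 0]$ and $L_e=[H\ 0\ 0]$ are stabilizing.

For any $R$, the matrices $P=\operatorname{diag}(G,I-R,0)$ and $\Pi=\operatorname{diag}(H,0,0)$ give a relaxed solution with $\Lambda=I$ and
$$Q=\operatorname{diag}(2G+G^2,\,2I-2R,\,0),\qquad \bar Q=\operatorname{diag}(2H+H^2,\,0,\,0).$$
For $R=2I$, this pair satisfies (6). Lemma 2 then supplies the expert's cost.

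Suppose that there are $\epsilon$-solutions with $R\le0$ along a sequence $\epsilon\to0$. Since $C=0$, equations (3) and (4) give
$$P_{yy}=\Lambda K_y,\quad P_{yz}=\Lambda K_z,\quad P_{zz}=\Lambda-R\ge\Lambda,\quad \Pi_{yy}=\Lambda L_y.$$
Put $\lambda=\|\Lambda\|$, and pass to a subsequence on which $\Lambda/\lambda$ converges. Since $P_{yy}$ and $\Pi_{yy}$ are symmetric, the limit commutes with $G$ and $H$. It is positive semidefinite with norm one, so it equals $I$.

By (5), $Q=2P+K^\top\Lambda K\ge2P$. The $(y,z)$ block of $Q/\lambda$ is therefore bounded below by a matrix converging to $2\operatorname{diag}(G,I)>0$. Eventually, then, $\nu_-(Q)\le n-2m<m$. On the other hand, $\bar Q_{yy}/\lambda\to2H+H^2<0$, so eventually $\nu_-(\bar Q)\ge m$. This contradicts Lemma 2. □

## 4 Hardness Below the Threshold

Theorem 2 uses a control weight different from the expert's. With the true weight, an exact solution always exists. We now show that finding even an approximate one is hard.

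### 4.1 Embedding an Inertia Problem

Fix integers $k\ge1$ and $1\le q\le c$, a map $\pi:\{1,\dots,c\}\to\{1,\dots,k\}$, and a strictly upper triangular $U\in\mathbb Q^{c\times c}$. For $\theta\in\mathbb R^k$, put
$$X(\theta)=\operatorname{diag}(\theta_{\pi(1)},\dots,\theta_{\pi(c)}),\qquad F(\theta)=X(\theta)+X(\theta)U+U^\top X(\theta). \tag{11}$$
We build an instance that encodes the condition $\nu_-(F(\theta))\ge q$. Let $d=c+4k$, and choose an integer $s\ge d$. The instance is the direct sum of two subsystems and has $m=d+s$ inputs. Its size is measured by
$$M=m+\Big\lceil\sum_{i,j}|U_{ij}|\Big\rceil.$$

**The first subsystem** places $F(\theta)$ inside $Q$. It has $d$ states and $d$ inputs, indexed by $1,\dots,c$ and by $a_v,a_v',b_v,b_v'$ for $v=1,\dots,k$. We group these indices in two ways.

- The *cells* are the singletons $\{i\}$, $i\le c$, and the pairs $\{a_v,a_v'\}$ and $\{b_v,b_v'\}$.
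- The *classes* are the sets $\pi^{-1}(v)\cup\{a_v,b_v\}$. Primed indices belong to no class.

Let $B_1$ be block diagonal, with block $3jI+\Omega_j$ on the $j$th cell. On singletons, $a$-pairs and $b$-pairs, respectively,
$$\Omega_j=0,\qquad \Omega_j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Omega_j=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Thus $\|B_1^{-1}\|\le1$. Let $W_{ij}=1$ if $i$ and $j$ lie in a common class, including the case $i=j$, and let $W_{ij}=0$ otherwise. With $T=\operatorname{diag}(\frac12I+U,\,2I_{4k})$, set
$$A_1=-\tfrac12B_1^2-T,\quad C_1=-B_1,\quad D_1=I,\quad K_1=0,\quad L_1=(hI+W)B_1^{-1}.$$
Here $h$ is a sufficiently large fixed power of $M$. The control weight $R_1$ is diagonal, with entries $1$ at $1,\dots,c$ and $(1,2,4,2)$ at each $(a_v,a_v',b_v,b_v')$.

**The second subsystem** forces $Q$ to have many negative eigenvalues. It is (10) with $s$ inputs, except that the last input carries no noise. Precisely, $y\in\mathbb R^s$, $z\in\mathbb R^{s-1}$, $\xi\in\mathbb R^p$, and
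$$dz=-z\,dt+D_0u\,dw,\qquad D_0=[I_{s-1}\ 0],\qquad p=s-3k-q>0.$$
Its gains are $[G\ 0\ 0]$ and $[H\ 0\ 0]$, where now $G=G_s$ and $H=H_s$. Its control weight is $R_2=\operatorname{diag}(\frac12,\dots,\frac12,1)$.

The full instance has $R>0$ and $n=d+2s-1+p$, so
$$0<3m-n=2d+3k+q+1\le3d. \tag{12}$$

**Lemma 5.**

*(1) The gains are stabilizing, the data have norms $M^{O(1)}$, and a rational relaxed solution is computable in polynomial time.*

*(2) If $\nu_-(F(\theta))\ge q$ for some $\theta\in[\frac54,\frac74]^k$, then an exact solution exists. If $F(\theta)$ is also nonsingular, one can take $\|Q\|,\|\Gamma\|\le M^{O(1)}(1+\|F(\theta)^{-1}\|)$.*

**Proof.** The norm bounds on the data follow from the definitions. The gains of the second subsystem are stabilizing as in Theorem 2.

For the first subsystem, apply Lemma 1 blockwise. On the indices $1,\dots,c$, take $Y=\operatorname{diag}(\rho,\rho^2,\dots,\rho^c)$. The Lyapunov operator of $(A_1,C_1)$ sends $Y$ to $-(Y+YU+U^\top Y)$. This is negative definite for large $\rho$, since $Y^{1/2}UY^{-1/2}\to0$. On an $a$-pair the operator sends $I$ to $-2I$, and on a $b$-pair it sends $I$ to $-4I$. Moreover,
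$$A_1-B_1L_1=-hI+A_1-B_1WB_1^{-1}$$
is Hurwitz by the choice of $h$.

Define the diagonal matrices
$$\Delta(\theta)=\bigoplus_{v=1}^k\operatorname{diag}(\theta_v,-\theta_v,\theta_v-3,\theta_v-3),\qquad P_1(\theta)=\operatorname{diag}(X(\theta),\Delta(\theta)).$$
Then $\Lambda_1=R_1+P_1(\theta)$ has the entries
$$1+\theta_v\ \text{ on class }v,\qquad 2-\theta_v\ \text{ at }a_v',\qquad\theta_v-1\ \text{ at }b_v'. \tag{13}$$
In particular, $\Lambda_1$ commutes with $W$. Also $B_1^\top P_1=P_1B_1$. Hence (4) holds for the first subsystem with the symmetric matrix
$$\Pi_1=P_1+B_1^{-\top}\Lambda_1(hI+W)B_1^{-1}.$$
Since $P_1B_1^2=B_1^\top P_1B_1$, equation (5) gives
$$Q_1=P_1T+T^\top P_1=\operatorname{diag}(F(\theta),4\Delta(\theta)).$$
For $\theta\in[1,2]^k$, the entries of $\Delta(\theta)$ have modulus at least one, and exactly $3k$ are negative.

For $\theta\in[\frac54,\frac74]^k$, we have $\Lambda_1\ge I/4$. By (5), $\bar Q_1$ differs from $h^2B_1^{-\top}\Lambda_1B_1^{-1}$ by a matrix of norm at most $hM^{O(1)}$, with an exponent independent of $h$. Our choice of $h$ therefore makes $\bar Q_1>0$.

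On the second subsystem, take $P_2=\operatorname{diag}(G,\frac12I,-\frac12I)$ and $\Pi_2=\operatorname{diag}(H,0,0)$. The direct sum is a relaxed solution with
$$\begin{aligned}Q&=\operatorname{diag}\big(F(\theta),\,4\Delta(\theta),\,2G+G^2,\,I_{s-1},\,-I_p\big),\\ \bar Q&=\operatorname{diag}\big(\bar Q_1,\,2H+H^2,\,0,\,0\big).\end{aligned} \tag{14}$$
Taking $\theta=\frac32\mathbf 1$ proves part (1).

Finally, $\nu_+(\bar Q)=d\le s\le\nu_+(Q)$ and $\nu_-(\bar Q)=s$, while
$$\nu_-(Q)=\nu_-(F(\theta))+3k+p=\nu_-(F(\theta))+s-q.$$
Part (2) now follows from Lemma 2. □

The converse requires no bound on the learner's weights.

**Lemma 6.** *There is an absolute constant $\alpha$ with the following property. Let $\epsilon\ge0$ satisfy $\tau\triangleq M^\alpha\epsilon\le\frac14$, and let $(Q,\Gamma)$ be any $\epsilon$-solution. Let $\theta_v$ be the point of $[1,2]$ nearest to $Q_{a_va_v}/4$. Then $F(\theta)$ has at least $q$ eigenvalues strictly below $\tau$.*

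**Proof.** Write $Y\approx Y'$ when $\|Y-Y'\|\le M^{O(1)}\epsilon\|\Lambda\|$, with an absolute exponent. Use the subscript $1$ for the first subsystem and $2$ for the inputs of the second. Then
$$\Lambda_{11}=R_1+P_{11},\qquad\Lambda_{12}=P_{1z}D_0,\qquad\Lambda_{22}=R_2+D_0^\top P_{zz}D_0.$$
Replacing $(K,L)$ by $(K_e,L_e)$ in (4) and reading off blocks gives
$$B_1^\top P_{11}\approx P_{11}B_1,\qquad B_1^\top P_{1z}\approx0,\qquad B_1^\top P_{1y}\approx P_{1z}D_0G, \tag{15}$$
$$P_{yy}\approx\Lambda_{22}G,\qquad P_{yz}\approx0,\qquad\Pi_{yy}\approx\Lambda_{22}H. \tag{16}$$
Thus $P_{1z}$, $P_{1y}$ and $\Lambda_{12}$ are all $\approx0$. Moreover, $\Lambda(L-K)B=B^\top(\Pi-P)B$ is symmetric. Its first diagonal block gives
$$W\Lambda_{11}\approx\Lambda_{11}W. \tag{17}$$

First consider the second subsystem. By (16) and symmetry, $\Lambda_{22}$ commutes approximately with $G$ and $H$. The first relation makes its off-diagonal entries $\approx0$, and the second then makes its diagonal entries approximately equal. Its last diagonal entry is exactly $1$. Hence
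$$\Lambda_{22}\approx I,\qquad P_{zz}\approx\tfrac12I,\qquad P_{yy}\approx G,\qquad\Pi_{yy}\approx H.$$

Next consider $P_{11}$. If $Y$ is its block between distinct cells $i$ and $j$, then (15) gives
$$3(i-j)Y+\Omega_i^\top Y-Y\Omega_j\approx0.$$
The left side has norm at least $\|Y\|$, so $Y\approx0$. Within the pairs, (15) gives
$$P_{a_v'a_v'}\approx-P_{a_va_v},\qquad P_{b_v'b_v'}\approx P_{b_vb_v}.$$

Column $a_v'$ of $W$ is zero, and $a_v$ is the only member of class $v$ in the cell of $a_v'$. The $(a_v,a_v')$ entry of (17) therefore gives $P_{a_va_v'}\approx0$. In the same way, $P_{b_vb_v'}\approx0$. Thus $\Lambda_{11}$ is approximately diagonal, and (17) makes its diagonal approximately constant on each class. It follows that $P_{11}\approx P_1(\theta')$, where $\theta_v'=P_{a_va_v}$.

The diagonal entries of $\Lambda$ are positive. By (13), $\theta'$ is therefore approximately equal to its projection $\theta''$ onto $[1,2]^k$. Consequently,
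$$\Lambda\approx\operatorname{diag}(R_1+P_1(\theta''),I),\qquad\text{so}\qquad\|\Lambda\|\le3+M^{O(1)}\epsilon\|\Lambda\|.$$
For large $\alpha$, this forces $\|\Lambda\|\le6$. All the errors above are then at most $M^{O(1)}\epsilon$.

Let $Q^\circ$ be $Q$ with the $p$ rows and columns of $\xi$ deleted. Since $A$ and $C$ are block diagonal, (5) shows that $Q^\circ$ is approximately the corresponding part of (14), evaluated at $\theta''$. In particular, $\theta\approx\theta''$. For large $\alpha$, we obtain from (5)
$$\big\|Q^\circ-\operatorname{diag}(F(\theta),4\Delta(\theta),2G+G^2,I)\big\|\le\tau,\qquad\|\bar Q_{yy}-2H-H^2\|\le\tau.$$

By (9), $\bar Q_{yy}<0$. Lemma 2 gives $\nu_-(Q)\ge s$, and interlacing gives $\nu_-(Q^\circ)\ge s-p=3k+q$. By Weyl's inequality, the displayed block diagonal matrix has at least $3k+q$ eigenvalues below $\tau$. Exactly $3k$ of them come from blocks other than $F(\theta)$. □

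### 4.2 Hardness of Approximate Recovery

**Theorem 3.** *There is an absolute constant $\beta$ such that the following holds for every fixed $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an $m^{-\beta}$-solution on all rational instances with these properties:*

1. *$3m-m^\delta\le n<3m$;*
2. *the expert has a cost $(Q_e,\Gamma_e)$ of the form (1), whose control weight is the given diagonal matrix $R>0$;*
3. *the data, $Q_e$ and $\Gamma_e$ have norms at most $m^\beta$;*
4. *a relaxed solution is supplied.*

**Proof.** We use the feedback arc set problem, which is NP-complete (Karp, 1972), in the following form. Given a loopless digraph with $k$ vertices and an integer $q$, decide whether the vertices can be numbered $1,\dots,k$ so that at least $q$ arcs go from a higher to a lower number. We may assume that $q$ is positive and at most the number of arcs.

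Put $t=1-1/(8k)$. Give each arc $(u,v)$ two indices, which $\pi$ maps to $u$ and $v$, and let the corresponding block of $U$ be $\left(\begin{smallmatrix}0&t\\0&0\end{smallmatrix}\right)$. Then $F(\theta)$ is the direct sum of the blocks
$$F_{uv}=\begin{pmatrix}\theta_u&t\theta_u\\t\theta_u&\theta_v\end{pmatrix}.$$
For $\theta\in[1,2]^k$, each block has an eigenvalue of at least one. Furthermore,
$$\theta_u\le\theta_v\quad\Longrightarrow\quad F_{uv}\ge(1-t)I=\tfrac1{8k}I. \tag{18}$$
Build the instance of Section 4.1 with $s=(3d)^{\lceil1/\delta\rceil}$. This takes polynomial time, and $M\le2m$. Property 1 follows from (12), and property 4 from Lemma 5(1).

Suppose that a suitable numbering $\sigma$ exists, and set $\theta_v=\frac54+\sigma(v)/(2k)$. If $\sigma(u)>\sigma(v)$, then
$$\frac{\det F_{uv}}{\theta_u}=\theta_v-t^2\theta_u\le-\frac1{2k}+\frac1{4k}\cdot\frac74=-\frac1{16k}.$$
Together with (18), this gives $\nu_-(F(\theta))\ge q$ and $\|F(\theta)^{-1}\|=O(k)$. Lemma 5(2) yields properties 2 and 3, provided that $\beta$ is a large enough absolute constant.

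Enlarge $\beta$ so that $M^\alpha m^{-\beta}\le1/(8k)$. By Lemma 6 and (18), any $m^{-\beta}$-solution gives a vector $\theta$, read from the diagonal of $Q$, with $\theta_u>\theta_v$ on at least $q$ arcs. Sorting the entries of $\theta$ then gives a suitable numbering.

Now run the supposed algorithm up to its time bound, and accept exactly when its output yields such a numbering. This decides the feedback arc set problem in polynomial time. □

### 4.3 Complexity of Exact Recovery

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP.

We use the following $\exists\mathbb R$-complete problem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given signs $\chi_{ijl}\in\{\pm1\}$ for all triples $i<j<l$ of a finite index set, decide whether there are points $p_i\in\mathbb R^2$ with
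$$\chi_{ijl}\det(p_j-p_i,\,p_l-p_i)>0\quad\text{for all }i<j<l. \tag{19}$$

**Theorem 4.** *Deciding whether an exact solution exists is $\exists\mathbb R$-complete in each of the following settings.*

1. *A weight $R>0$ is prescribed and $3m-m^\delta\le n<3m$, for any fixed $\delta\in(0,1)$.*
2. *The learner may also choose $R$, and $n=m$, $B=I$, $C=D=0$.*

**Proof.** Membership follows from (2)–(5), since positive definiteness can be expressed by leading principal minors.

For hardness, collect the coordinates of the points in $\theta\in\mathbb R^k$, and write (19) as $\theta^\top\Xi_j\theta>0$ for $j=1,\dots,e$. By translation and scaling, a solvable system has a solution in $[\frac54,\frac74]^k$. We first encode this system in a matrix of the form (11).

Let $\mathcal M(\theta)=\sum_v\theta_v\mathcal M_v$ be the direct sum, of order $g=e(2k+1)$, of the matrices
$$\begin{pmatrix}0&\theta^\top&(\Xi_j\theta)^\top\\\theta&0&\theta_1I\\\Xi_j\theta&\theta_1I&0\end{pmatrix}.$$
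For $\theta_1>0$, the lower right block has $k$ eigenvalues of each sign. Its Schur complement is $-2\theta^\top\Xi_j\theta/\theta_1$. Thus $\nu_-(\mathcal M(\theta))\le e(k+1)$, with equality exactly when (19) holds. In that case $\mathcal M(\theta)$ is nonsingular.

Choose a rational $\gamma>0$ with $I-\gamma\mathcal M_v>0$ for all $v$. Find rational rectangular matrices $V_v$ with $V_v^\top V_v=I-\gamma\mathcal M_v$. This takes polynomial time: use Gaussian elimination, and split each pivot $a/b=ab/b^2$ into rational squares by the binary expansion of $ab$.

In variables $\zeta_1,\dots,\zeta_k,\mu_2,\dots,\mu_k\in\mathbb R^g$, consider the quadratic form
$$\Psi=\sum_v\theta_v\|\zeta_v\|^2+\theta_1\sum_{v\ge2}\|\mu_v\|^2-\theta_1\sum_{v\ge2}\|\mu_v+\zeta_v-\zeta_1\|^2-\sum_v\theta_v\|V_v\zeta_1\|^2.$$
For $\theta_1>0$, we may change coordinates to $\zeta_1$ and
$$\phi_v=\zeta_v-\zeta_1,\qquad\psi_v=\theta_v(2\zeta_1+\phi_v)-\theta_1(2\mu_v+\phi_v),\qquad v\ge2.$$
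In these coordinates,
$$\Psi=\gamma\,\zeta_1^\top\mathcal M(\theta)\zeta_1+\sum_{v\ge2}\phi_v^\top\psi_v.$$

In the original variables, the matrix of $\Psi$ is $X''-V^\top X'V$. Here $V$ is a constant rational matrix, and $X',X''$ are diagonal with entries among the $\theta_v$. Take $X=\operatorname{diag}(X',X'')$ and $U=\left(\begin{smallmatrix}0&V\\0&0\end{smallmatrix}\right)$ in (11). Then $X''-V^\top X'V$ is the Schur complement of $X'$ in $F(\theta)$. Hence, for every entrywise positive $\theta$,
$$\nu_-(F(\theta))\le q\triangleq(k-1)g+e(k+1).$$
Equality holds exactly when (19) holds, and then $F(\theta)$ is nonsingular.

Setting 1 now follows from Lemma 5(2) and from Lemma 6 with $\epsilon=0$, taking $s$ as in Theorem 3.

For setting 2, let $n=m=c+q$. For $i,j\le c$, let $W'_{ij}=1$ if $\pi(i)=\pi(j)$, and let $W'_{ij}=0$ otherwise. Take
$$A=\operatorname{diag}\big(\tfrac12G_c-G_c^{-1}(\tfrac12I+U),\,-I_q\big),$$
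$$K_e=G_{c+q}=\operatorname{diag}(G_c,G''),\qquad L_e=\operatorname{diag}(hI+W',\,-\tfrac12I_q).$$
The matrix $A-K_e$ is triangular with negative diagonal, and $A-L_e$ is Hurwitz for large $h$.

Conditions (3) and (4) require $R>0$, with $P=RK_e$ and $\Pi=RL_e$ symmetric. This holds exactly when $R=\operatorname{diag}(X(\theta),R'')$, with $\theta$ positive and $R''>0$ diagonal. Then (5) gives
$$Q=\operatorname{diag}\big(F(\theta),\,R''(2G''+G''^2)\big),\qquad\bar Q=\operatorname{diag}\big(\bar Q',\,-\tfrac34R''\big),$$
where $\bar Q'=h^2X(\theta)+O(h)$. By Lemma 2, an exact solution forces $\nu_-(F(\theta))\ge q$, and hence (19).

Conversely, a value of $h$ of polynomial bit size makes $\bar Q'>0$ throughout $[\frac54,\frac74]^k$. At a solution of (19) in this box, both $Q$ and $\bar Q$ have $c$ positive and $q$ negative eigenvalues. Lemma 2 supplies $\Gamma$. □

## 5 Numerical Examples

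Both examples have $m=1$ and $n=2=3m-1$.

**Example 1.** For $R=1.5$, Table 1 of Cao et al. (2026) reports weights with
$$Q^*=\begin{pmatrix}3.3351&3.1947\\3.1947&3.3096\end{pmatrix},\qquad Q^*-Q_\Gamma^*=\begin{pmatrix}3.6054&3.3152\\3.3152&2.3912\end{pmatrix}.$$
The determinants are approximately $0.83$ and $-2.37$. Thus $Q^*>0$, while $Q^*-Q_\Gamma^*$ is indefinite. By Lemma 2, no coupling matrix produces these weights.

**Example 2.** The same failure occurs in exact arithmetic with the true control weight. Take (10) with $m=1$ and $n=2$, and let
$$Q_e=\operatorname{diag}(3,-3),\qquad\Gamma_e=\begin{pmatrix}1&0\\-\frac12&1\end{pmatrix},\qquad R_e=\tfrac52.$$
The expert's gains are $K_e=[1\ \ 0]$ and $\bar K_e=[-\frac32\ \ 0]$. Run each loop of Algorithm 1 of Cao et al. (2026) to its limit, with
$$R=R_e,\qquad Q^0=\operatorname{diag}(-4,3),\qquad\Gamma^0=\operatorname{diag}(-\tfrac54,0).$$
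Direct substitution gives $Q^l=\operatorname{diag}(12-a_l,3)$ and $Q_\Gamma^l=\operatorname{diag}(15+b_l,0)$, where
$$a_{l+1}=a_l-\frac{a_l^2}{64},\quad a_0=16,\qquad b_{l+1}=b_l-\frac{b_l^2}4,\quad b_0=\frac54.$$
Both sequences decrease to zero, and the limit is a relaxed solution. However, $Q^*=\operatorname{diag}(12,3)$ and $Q^*-Q_\Gamma^*=\operatorname{diag}(-3,3)$ violate (6).

## 6 Conclusion

Recovering the agents' costs in indefinite MF social optimization is harder than recovering two symmetric social weights. Every relaxed solution can be upgraded to arbitrary accuracy when $n\ge3m$, and this guarantee fails at $n=3m-1$. For $3m-m^\delta\le n<3m$, the upgrade is NP-hard even with the true control weight. Unless $\mathrm P=\mathrm{NP}$, the constant $3$ therefore cannot be improved by any polynomial-time method.

The lower bounds are worst-case statements. Those near the threshold use stable uncontrollable modes, which the standard stabilizability assumption permits. The threshold for controllable systems remains open, as does the complexity when $3m-n$ is a fixed positive integer.
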